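# An order barrier and a depth–bias trade-off for time-adaptive HénonNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** T-HénonNets are symplectic neural networks that take the step size as an input. Janik and Benner obtained universality for separable Hamiltonian systems by giving each Hénon-like map an additional bias. Their proof uses a first-order scheme and a bias larger than the approximation domain. We study how far these two features can be improved. First, a T-HénonNet with tanh activation is never a second-order integrator unless it is the identity. Second, suppose the additional bias is at most $\beta$ and the Hamiltonian is not of the special form accessible with zero bias. We prove that a fixed small error in $C^2$ requires a depth of order $1/(\beta\log(1/\beta))$ at any width, and that this depth suffices. For non-affine Hamiltonians of the special form, the rate $1/m$ in the depth $m$ is optimal as long as $\beta\le c/(m\log 2m)$. The lower bounds hold in $C^r$ for every $r\ge2$, whereas in $C^1$ the required depth is bounded independently of $\beta>0$.

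## 1 Introduction

SympNets [3] and HénonNets [4] learn Hamiltonian dynamics by composing explicit symplectic maps. Their universality goes back to Turaev [5]. Janik and Benner developed versions with a variable step size $h$, called TSympNets [2] and T-HénonNets [1]. Multiplying the potentials of a HénonNet by $h$ gives what they call a naive T-HénonNet. This is also the near-identity HénonNet of Duruisseaux, Burby and Tang [6]. By differentiating once at $h=0$, it is shown in [1] that naive networks only generate Hamiltonians $V(-p)+V(q)$. An additional bias extends the class to all separable Hamiltonians, but no further. Other layers, whose generators need not be separable, are studied by Tapley [7] and He [8].

The approximation proof in [1] imitates $m$ symplectic Euler steps and has error $O(1/m)$. Its bias exceeds the diameter of the region visited. The first derivative at $h=0$ does not explain either feature: with any positive bias, two layers already match it as accurately as we like. We show that the second derivative contains another obstruction, caused by the weight sharing within a Hénon layer. Our results are the following.

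- With the usual analytic activations, no T-HénonNet other than a translation has order two, whatever its depth, width and bias (Theorem 8).
- Unless $H=V(-p)+V(q)$ on the domain, up to a constant, the least depth for a fixed small $C^2$ error with bias at most $\beta$ is $\Theta\big(1/(\beta\log(1/\beta))\big)$ as $\beta\to0$ (Corollary 11).
- For non-affine $H=V(-p)+V(q)$, the best $C^r$ error, $r\geq 2$, with $m$ layers and bias at most $c/(m\log 2m)$ is $\Theta(1/m)$ (Corollary 11).

The closest earlier obstruction known to us is classical. Composing one first-order method with real step fractions $c_j$ cannot raise its order, since this would require $\sum c_j^2=0$ [9, Section II.4]. Here every layer has its own arbitrary potential, and the biases destroy the sum of squares. We recover it by inverting a system of difference equations. The tools for this are singular value estimates for determinants [12] and Ingham's construction of measures with decaying Fourier transform [13]. The matching networks use approximation by real exponentials, in the spirit of Müntz's theorem [14].

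Sections 1.1 and 1.2 fix the setting. Section 2 rewrites a T-HénonNet as a splitting method. Section 3.1 contains the constructions and Section 3.2 the lower bounds. Two examples follow in Section 4, and open questions in Section 5.

### 1.1 Notation

Fix $T,L>0$ and $W=[-L,L]^{2d}$. As in [1], the norm of $C^r([0,T]\times W)$ is the sum of the supremum norms of all partial derivatives of order at most $r$, including those in $h$. Convergence in $C^\infty$ means locally uniform convergence of all derivatives.

Families of maps are composed at the same value of $h$. We write $A(h)=B(h)+O(h^{r+1})$ if the $h$-derivatives of order at most $r$ agree at $h=0$, at every point of phase space. The first unit vector of $\mathbb R^d$ is $e_1$, and $x=(x_1,x')$. Singular values are denoted by $\varsigma_1\ge\varsigma_2\ge\dots$. We fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$.

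The activation $\sigma$ is smooth and not a polynomial. The set $\Sigma_d(\sigma)$ of functions $x\mapsto\sum_k a_k\sigma(w_k\cdot x+b_k)$, with any finite number of terms, is then dense in $C^\infty(\mathbb R^d)$ [11, Theorem 4.1].

### 1.2 Hamiltonian systems

Let $H=K(p)+V(q)$ with $K,V\in C^\infty(\mathbb R^d)$, and assume that its flow $\Phi$ exists on $[0,T]\times W$. We use the coordinate $u=-q$, which changes neither $W$ nor the norms, and put
$$U(u)=V(-u),\qquad \Gamma=U-K .$$
The equations of motion become $\dot p=\nabla U(u)$, $\dot u=-\nabla K(p)$. The special form $H=V(-p)+V(q)$ means $\Gamma=0$.

The flows of the Hamiltonians $g(p)$ and $g(u)$ are the *drift* and the *kick*
$$\mathcal D_g(h)(p,u)=(p,\,u-h\nabla g(p)),\qquad \mathcal K_g(h)(p,u)=(p+h\nabla g(u),\,u).$$

We use two standard facts. For compactly supported $K,U$, the symplectic Euler approximation $(\mathcal K_U(h/n)\circ\mathcal D_K(h/n))^n$ differs from $\Phi(h)$ by $O(1/n)$ in every $C^r$ norm on compact sets of $(h,p,u)$; see [1, Section 3.1]. Also, for every $r$ there is a splitting method of order at least $r$, with real coefficients, for the sum of two smooth vector fields [10].

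## 2 T-HénonNets

### 2.1 Layers as Euler steps

**Definition 1** (T-HénonNets [1]). A *layer* is the fourth iterate of
$$(p,q)\mapsto\big(h\nabla V_i(p)-q+\eta_i^{(p)},\ p+\eta_i^{(q)}\big),\qquad V_i\in\Sigma_d(\sigma),\quad \eta_i^{(p)},\eta_i^{(q)}\in\mathbb R^d .$$
A *T-HénonNet* of depth $m$ is a composition of $m$ layers.

By the *bias* of a network we mean $\max_i\|\eta_i^{(p)}\|_\infty$. Naive networks are those with bias zero. We never restrict the widths, the weights or the shifts $\eta_i^{(q)}$. Let $m_r(\epsilon,\beta)$ be the least depth of a T-HénonNet $\psi$ with bias at most $\beta$ and $\|\psi-\Phi\|_{C^r([0,T]\times W)}\le\epsilon$.

Let $\mathcal C(m,\beta)$ be the closure in $C^\infty([0,T]\times\mathbb R^{2d})$ of the networks with depth at most $m$ and bias at most $\beta$. Since composition is continuous,
$$\mathcal C(m,\beta)\circ\mathcal C(m',\beta)\subseteq\mathcal C(m+m',\beta).$$
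The *Euler step* with potential $g$ and shift $s\in\mathbb R^d$ is
$$\mathcal E_{g,s}(h)=\mathcal K_{g(\cdot+s)}(h)\circ\mathcal D_g(h).$$

**Lemma 2.** Put $s=\eta_i^{(p)}$, $t=\eta_i^{(q)}$ and $g=-V_i$. The layer in Definition 1 equals $\mathcal E_{\tilde g,s}\circ\mathcal E_{g,s}$ with $\tilde g(x)=g(s-t-x)$. Conversely, $\mathcal E_{\tilde g,s}\circ\mathcal E_{g,s}\in\mathcal C(1,\|s\|_\infty)$ for arbitrary smooth $g,\tilde g$.

*Proof.* In the coordinates $(p,u)$, the Hénon-like map is $A\circ\mathcal D_g(h)$, where $A(p,u)=(u+s,-p-t)$. The map $A$ is symplectic and $A^4=\mathrm{id}$. So the layer applies $A^{-k}\circ\mathcal D_g(h)\circ A^k$ for $k=0,1,2,3$ in turn. These are the flows of
$$g(p),\qquad g(u+s),\qquad g(s-t-p),\qquad g(-t-u),$$
which proves the first claim.

For the converse we place the two potentials far apart, as in [5, 1]. By density we may assume that they have compact support. Put $f_t(x)=g(x)+\tilde g(s-t-x)$. Then $f_t\to g$ and $f_t(s-t-\cdot)\to\tilde g$ in $C^\infty$ as $|t|\to\infty$. It remains to approximate $-f_t$ from $\Sigma_d(\sigma)$. ∎

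### 2.2 The second-order defect

By Lemma 2, a network of depth $m$ and bias at most $\beta$ has the form
$$\psi=\mathcal E_{g_N,s_N}\circ\dots\circ\mathcal E_{g_1,s_1},\qquad N=2m,\quad\|s_j\|_\infty\le\beta .$$
For any composition of Euler steps, define $K_\psi=\sum_jg_j$, $U_\psi=\sum_jg_j(\cdot+s_j)$ and
$$\omega(p,u)=\sum_{i,j=1}^NM_{ij}\,\nabla g_i(p)\cdot\nabla g_j(u+s_j),\qquad M_{ij}=\begin{cases}1,&i\le j,\\-1,&i>j.\end{cases}\tag{1}$$
Note that $M+M^T=2I$.

**Lemma 3.** With $\Lambda_\psi=\nabla K_\psi(p)\cdot\nabla U_\psi(u)$, we have
$$\partial_h\psi(0)=\begin{pmatrix}\nabla U_\psi\\-\nabla K_\psi\end{pmatrix},\qquad
\partial_h^2\psi(0)=-\begin{pmatrix}\nabla_u\Lambda_\psi\\ \nabla_p\Lambda_\psi\end{pmatrix}+\begin{pmatrix}-\nabla_u\omega\\ \nabla_p\omega\end{pmatrix}.$$
The flow of $K_\psi(p)+U_\psi(u)$ satisfies the same formulas without $\omega$.

*Proof.* Put $a_i=\nabla g_i(p)$ and $b_j=\nabla g_j(u+s_j)$. The $i$th drift is evaluated at $p+h\sum_{j<i}b_j+O(h^2)$, and the $j$th kick at $u-h\sum_{i\le j}a_i+O(h^2)$. The coefficients of $h^2$ in the two components of $\psi$ are therefore
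$$-\nabla_u\sum_{i\le j}a_i\cdot b_j\qquad\text{and}\qquad-\nabla_p\sum_{i>j}a_i\cdot b_j .$$
The two sums equal $(\Lambda_\psi+\omega)/2$ and $(\Lambda_\psi-\omega)/2$. For the flow, differentiate the equations of motion. ∎

## 3 Theory of T-HénonNets

### 3.1 Approximation with small bias

We first show that the bias is only needed near $h=0$. Let $\mathcal Z$ be the set of smooth functions on $[0,T]$ that vanish near $0$. For $v,w\in\mathcal Z$, put
$$\mathcal T_{v,w}(h)(p,u)=(p+v(h)e_1,\ u+w(h)e_1).$$

**Lemma 4.** Let $a,v,w\in\mathcal Z$ and let $g$ be smooth. Then $\mathcal T_{v,w}\in\mathcal C(3,0)$, and the families $\mathcal D_g(a(h))$ and $\mathcal K_g(a(h))$ belong to $\mathcal C(14,0)$.

*Proof.* Choose $f\in C^\infty(\mathbb R)$ with $hf(h)=-w(h)$ and $hf(-h)=v(h)$ on $[0,T]$. Let $\ell(x)=Rx_1$, and choose $g_R$ with $\nabla g_R(x)=f(x_1/R)e_1$. The step $\mathcal E_{\ell,0}(h)$ translates by $(hRe_1,-hRe_1)$. Hence $\mathcal E_{-\ell,0}\circ\mathcal E_{g_R,0}\circ\mathcal E_{\ell,0}$ maps $(p,u)$ to $(\tilde p,\tilde u)$, where
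$$\tilde u=u-hf(h+p_1/R)e_1,\qquad \tilde p=p+hf(-h+\tilde u_1/R)e_1 .$$
This converges to $\mathcal T_{v,w}$ as $R\to\infty$.

For the drift, we may assume by density that $g=\partial_1G$ with $G\in C_c^\infty(\mathbb R^d)$. For every smooth $F$ and every $v\in\mathcal Z$,
$$\mathcal T_{-v,0}\circ\mathcal E_{F,0}\circ\mathcal T_{v,0}=\mathcal K_F(h)\circ\mathcal D_{F(\cdot+v(h)e_1)}(h)\in\mathcal C(7,0).$$
Choose $\zeta\in\mathcal Z$ equal to $1$ on the support of $a$. For $t,A>0$, let $G_A=G(\cdot-Ae_1)$, and compose the two maps given by
$$(F,v)=(G_A/t,\ A\zeta+ta/h)\qquad\text{and}\qquad(F,v)=(-G_A/t,\ A\zeta).$$
The drifts move $u$ by at most $2T\sup|\nabla G|/t$, independently of $A$. So for initial points in a given compact set, both kicks are trivial once $A$ is large. For each $h$, either $a(h)=0$ or $\zeta(h)=1$. In both cases, what remains is the drift with step $h$ and potential
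$$\big[G(\cdot+t\,a(h)e_1/h)-G\big]/t .$$
Letting $A\to\infty$ and then $t\to0$ gives $\mathcal D_g(a(h))\in\mathcal C(14,0)$. For the kick, conjugate by $\mathcal T_{0,v}$ instead. Then the drifts are trivial for large $A$, and the same limit applies. ∎

An *$r$-block* for a smooth function $\gamma$ is a composition $B$ of Euler steps such that $B(h)=\mathcal K_\gamma(h)+O(h^{r+1})$ and all its potentials satisfy $g_j(\cdot+Ae_1)\to0$ in $C^\infty$ as $A\to+\infty$. A block may be very inaccurate for moderate $h$. A fixed number of extra layers repairs this.

**Lemma 5.** Suppose $\mathcal C(m,\beta)$ contains an $r$-block for $\gamma$. Then, for every compact $W'$, the family $\mathcal K_\gamma(h)$ is a limit in $C^r([0,T]\times W')$ of members of $\mathcal C(m+34,\beta)$.

*Proof.* Let $R(h)=\mathcal K_\gamma(-h)\circ B(h)$. Then $R(h)z=z+h^{r+1}\rho(h,z)$ with $\rho$ smooth. Put $a(h)=A(1-\chi(h/\delta))$, and choose $\zeta\in\mathcal Z$ equal to $1$ on its support. Distinguishing the cases $a(h)=0$ and $\zeta(h)=1$, we obtain
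$$\mathcal K_\gamma(h\zeta)\circ\mathcal T_{-a,-a}\circ\mathcal K_\gamma(-h\zeta)\circ B\circ\mathcal T_{a,a}=\mathcal K_\gamma(h)\circ\big(\mathcal T_{-a,-a}\circ R\circ\mathcal T_{a,a}\big).$$
The left side lies in $\mathcal C(m+34,\beta)$ by Lemma 4. It suffices to make the bracket $C^r$-close to the identity.

For $h\ge2\delta$, the bracket is $R$ with every potential translated by $Ae_1$. Since $\nabla\gamma=\sum_j\nabla g_j(\cdot+s_j)$, this tends to the identity in $C^r([0,T]\times W')$ as $A\to\infty$. Fix a large $A$.

For $h\le2\delta$, the bracket differs from the identity by $h^{r+1}\rho\big(h,z+a(h)(e_1,e_1)\big)$. As $a^{(j)}=O(\delta^{-j})$, all derivatives of this expression of order at most $r$ are $O(\delta)$. Now choose $\delta$ small. ∎

**Lemma 6** (Blocks). Let $\gamma\in C_c^\infty(\mathbb R^d)$, $L'>0$ and $Q'=[-L',L']^d$.

(a) For every $\beta>0$, the class $\mathcal C(2,\beta)$ contains a 1-block for $\gamma$.

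(b) Let $b>\pi L'$. For all large even $m$, the class $\mathcal C\big(m,\,b/(m\log m)\big)$ contains a 2-block for a function $\gamma^{[m]}$, where $\gamma^{[m]}\to\gamma$ in $C^3(Q')$.

(c) For all $r$ and $\beta>0$, the class $\mathcal C(C_r\lceil L'/\beta\rceil,\beta)$ contains an $r$-block for a function equal to $\gamma$ on $Q'$. The constant $C_r$ depends only on $r$.

*Proof of (a).* The locally finite sum $G=-\sum_{j\ge0}\gamma(\cdot+j\beta e_1)$ vanishes for large $x_1$ and satisfies $G(\cdot+\beta e_1)-G=\gamma$. Take $\mathcal E_{G,\beta e_1}\circ\mathcal E_{-G,0}$. ∎

*Proof of (b).* We let the same $m$ layers carry about $m/8$ exponentials, each on its own Fourier mode in the layer index. Put $\beta=b/(m\log m)$ and $\alpha=\pi/(2m\beta)$. The indices $k,l$ run over the odd integers in $[1,m/4]$. Let
$$\kappa_k=k\pi/m,\qquad\lambda_k=e^{-\kappa_k/2},\qquad\gamma_k(x)=e^{-k\alpha x_1}c_k(x'),$$
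with arbitrary smooth $c_k$. Then $\gamma_k(\cdot\pm\beta e_1)=\lambda_k^{\pm1}\gamma_k$, and $\gamma_k$ has the decay required of a block.

For real $t_k$ to be chosen, define
$$w_j^k=\begin{cases}t_k\sin(j\kappa_k),&j\text{ odd},\\ \sin(j\kappa_k),&j\text{ even},\end{cases}\qquad G_j=\sum_k(w_j^k-w_{j-1}^k)\gamma_k .$$
Let $\iota_j=(-1)^{j+1}$. Let $B$ be the composition in which the $j$th layer, $1\le j\le m$, applies $\mathcal E_{G_j/2,\,\iota_j\beta e_1}$ twice. By Lemma 2, $B\in\mathcal C(m,\beta)$. Since $w_0^k=w_m^k=0$, we have $K_B=0$. Thus (1) is twice the sum of its terms with $i\le j$, which gives
$$\omega=\frac12\sum_{k,l}\nabla\gamma_k(p)\cdot\nabla\gamma_l(u)\sum_{j=1}^m\lambda_l^{\iota_j}(3w_j^k+w_{j-1}^k)(w_j^l-w_{j-1}^l).\tag{2}$$

The numbers $k\pm l$ are even and have modulus less than $m$. Summing geometric series over the $j\in\{1,\dots,m\}$ of one fixed parity therefore yields, for $a,a'\in\{0,1\}$,
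$$\sum_j\sin((j-a)\kappa_k)\sin((j-a')\kappa_l)=\frac m4\,\delta_{kl}\cos((a-a')\kappa_k).$$
So the inner sum in (2) equals $\frac m4\delta_{kl}P_k(t_k)$, where
$$P_k(t)=\lambda_k(3t^2-2t\cos\kappa_k-1)+\lambda_k^{-1}(3-2t\cos\kappa_k-t^2).$$
The leading coefficient is positive, since $\lambda_k^2\ge e^{-\pi/4}>1/3$. The discriminant is
$$16\cosh^2(\kappa_k/2)\,\big(4\tanh^2(\kappa_k/2)-\sin^2\kappa_k\big).$$
It is nonnegative, because $2\tanh(\kappa/2)\ge\kappa-\kappa^3/12\ge\sin\kappa$ on $[0,1]$. Choose $t_k$ to be a real root. Then $\omega=0$, and $B$ is a 2-block for $U_B$ by Lemma 3.

Using $\sum_{j\text{ odd}}e^{\mathrm ij\kappa_k}=\mathrm i/\sin\kappa_k$, we compute
$$U_B=\sum_k(\lambda_k-\lambda_k^{-1})\,\frac{t_k-\cos\kappa_k}{\sin\kappa_k}\,\gamma_k .$$
No coefficient vanishes, since $P_k(\cos\kappa_k)=(3\lambda_k^{-1}-\lambda_k)\sin^2\kappa_k>0$. Hence $U_B$ can be any odd polynomial in $e^{-\alpha x_1}$ of degree at most $m/4$ whose coefficients are smooth in $x'$.

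It remains to approximate $\gamma$ by such polynomials. Choose $L''\in(L',b/\pi)$. After a cutoff outside $Q'$, we may assume that $\gamma$ is supported in $(-L'',L'')^d$. Substitute $y=e^{-\alpha(x_1+L'')}$. The support then lies in $m^{-\vartheta}<y<1$, where $\vartheta=\pi L''/b<1$. Extend the resulting function of $y$ by zero to $[0,1]$, and then oddly to $[-1,1]$.

The derivatives of order $j$ in $y$ are $O(m^{\vartheta j})$, and the same holds after three differentiations in $x'$. Substituting $y=\cos\theta$ and integrating by parts $j$ times shows that the $k$th Chebyshev coefficient is $O(m^{\vartheta j}k^{-j})$ in $C^3$ with respect to $x'$. The even coefficients vanish.

Let $\gamma^{[m]}$ be the Chebyshev series truncated at degree $m/4$. On $[-1,1]$, the $k$th Chebyshev polynomial and its first three derivatives are bounded by $k^6$. Also $\alpha=O(\log m)$. Consequently, for $j>7$,
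$$\|\gamma^{[m]}-\gamma\|_{C^3(Q')}\le C_j(\log m)^3\,m^{7-(1-\vartheta)j}.$$
This tends to zero if $j$ is large enough. ∎

*Proof of (c).* Consider the simply connected free nilpotent Lie group of step $r$ with Lie algebra generators $X,Y$. Every element is a finite product $\prod_{j=1}^ne^{b_jY}e^{a_jX}$. By Sard's theorem, for some $n$ this product map has a regular point $(a,b)$. Appending factors, we obtain a regular point with value $e^Y$, for some $n=n_r$. By the implicit function theorem there is $\lambda_*\in(0,1)$ such that
$$\prod_{j=1}^{n_r}\big(e^{b_jY}e^{\lambda b_jX}\big)\big(e^{\lambda a_jY}e^{a_jX}\big)=e^Y$$
has a solution for every $\lambda\in(0,\lambda_*)$.

Suppose $g(\cdot+\beta e_1)=\lambda g$. If $X$ and $Y$ stand for the drift and the kick of $g$, the two brackets correspond to $\mathcal E_{\lambda b_jg,-\beta e_1}$ and $\mathcal E_{a_jg,\beta e_1}$. By the Baker–Campbell–Hausdorff formula, their composition is an $r$-block for $g$ in $\mathcal C(2n_r,\beta)$.

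We may assume that $\gamma$ is supported in $(-2L',2L')^d$. Put $J=3\lceil L'/\beta\rceil$ and take $2J+1$ distinct numbers $\lambda_k\in(0,\lambda_*)$. Solve the Vandermonde system $\sum_kc_k\lambda_k^{-j}=\delta_{j0}$, $|j|\le J$. The functions
$$\gamma_k=c_k\sum_{j\in\mathbb Z}\lambda_k^{-j}\gamma(\cdot+j\beta e_1)$$
satisfy $\gamma_k(\cdot+\beta e_1)=\lambda_k\gamma_k$, and their sum equals $\gamma$ on $Q'$. Composing kicks adds their potentials, so the composition of the blocks for the $\gamma_k$ is the required block. ∎

**Theorem 7** (Approximation with small bias). Let $\epsilon>0$. There are constants $C_\epsilon$, depending on $H,L,T,r,\epsilon$ but not on $\beta>0$, and $C_r$, depending only on $r$, such that
$$m_1(\epsilon,\beta)\le C_\epsilon,\qquad \limsup_{\beta\to0}\ \beta\log(1/\beta)\,m_2(\epsilon,\beta)\le\pi L,\qquad m_r(\epsilon,\beta)\le C_r\frac L\beta+C_\epsilon .$$

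*Proof.* A cutoff makes $K$ and $U$ compactly supported without changing $\Phi$ on $[0,T]\times W$. Split
$$H=H_0+\Gamma(u),\qquad H_0=K(p)+K(u).$$
Let $\Theta$ be a splitting method of order at least $r$, built from the exact flows of these two summands. For $r\le2$ take the Strang splitting with a single kick of $\Gamma$. In general, the number of these kicks depends only on $r$.

Put $h_\delta=h\chi(h/\delta)$. Then $0\le h_\delta\le2\delta$, the $j$th derivative of $h_\delta$ is $O(\delta^{1-j})$, and $h-h_\delta\in\mathcal Z$. Since $\Phi(-t)\circ\Theta(t)=\mathrm{id}+O(t^{r+1})$, the family
$$\Phi(h-h_\delta)\circ\Theta(h_\delta)=\Phi(h)\circ\big(\Phi(-h_\delta)\circ\Theta(h_\delta)\big)\tag{3}$$
differs from $\Phi(h)$ by $O(\delta)$ in $C^r([0,T]\times W)$.

Fix $L'>L$ and let $W'=[-L',L']^{2d}$. On the left of (3), replace every flow of $H$ or $H_0$ by $n$ symplectic Euler steps. Choose $\delta$ small and then $n$ large, so that the total error is less than $\epsilon/2$ and all intermediate states of the discretized $\Theta(h_\delta)$ lie in the interior of $W'$. These choices do not depend on $\beta$.

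The factors coming from $\Phi(h-h_\delta)$ are covered by Lemma 4. The other factors have one of the following forms, with real constants $c$:
$$\begin{aligned}\mathcal K_K(ch_\delta)\circ\mathcal D_K(ch_\delta)&=\mathcal K_K(c(h_\delta-h))\circ\mathcal E_{cK,0}(h)\circ\mathcal D_K(c(h_\delta-h)),\\ \mathcal K_\Gamma(ch_\delta)&=\mathcal K_\Gamma(c(h_\delta-h))\circ\mathcal K_{c\Gamma}(h).\end{aligned}$$
Apart from the kicks $\mathcal K_{c\Gamma}(h)$, everything is therefore a limit of naive layers whose number does not depend on $\beta$. These kicks are evaluated only in the interior of $W'$. By continuity of composition, it suffices to approximate them in $C^r([0,T]\times W')$ to a tolerance independent of $\beta$.

Lemma 5 together with Lemma 6(a) and (c) gives the first and third bounds. For the second, let $b>\pi L'$, and let $m$ be the least positive even integer with $b/(m\log m)\le\beta$. Then $m\sim b/(\beta\log(1/\beta))$. Lemmas 5 and 6(b) give $m_2(\epsilon,\beta)\le m+O(1)$ as $\beta\to0$. Finally let $L'\downarrow L$ and $b\downarrow\pi L$. ∎

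### 3.2 Limitations

From now on, $n=Nd^2$ and $\mathbf M=M\otimes I_{d^2}$. We regard an $N$-tuple $F=(F_j)_j$ of $d\times d$ matrix functions as a function with values in $\mathbb R^n$, and define $(\tau F)_j=F_j(\cdot+s_j)$. The Fourier symbol $\tau(\xi)$ is diagonal with entries $e^{\mathrm i\xi\cdot s_j}$.

We have $v\cdot\mathbf Mv=|v|^2$ for all $v\in\mathbb R^n$. Moreover, (1) gives
$$\sum_{a=1}^d\partial_{p_a}\partial_{u_a}\omega(p,u)=F(p)\cdot\mathbf M(\tau F)(u)\qquad\text{for }F=(\nabla^2g_j)_j.\tag{4}$$

#### 3.2.1 An order barrier

**Theorem 8** (Order barrier). Let $\sigma$ be real analytic with $|\sigma''(t)|\le Ce^{-c|t|}$ for some $C,c>0$. Let $\psi$ be any T-HénonNet, and let $\Psi$ be the flow of any autonomous $C^1$ vector field. Suppose that
$$\psi(h,z)-\Psi(h,z)=o(h^2)\qquad(h\downarrow0)$$
for all $z$ in a nonempty open set. Then $\psi(h,z)=z+hv$ for a constant vector $v$. For $\sigma=\tanh$, the network is the identity.

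The hypothesis also covers the logistic, softplus, SiLU and GELU activations. By contrast, a network of independent drifts and kicks can be exactly the Störmer–Verlet method of its own Hamiltonian.

*Proof.* On the open set, the vector field equals $\partial_h\psi(0)$. Lemma 3 gives $\nabla\omega=0$ there. By analyticity, both sides of (4) vanish on all of $\mathbb R^{2d}$.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $F(p)$, $p\in\mathbb R^d$. Then $(I-\Pi)F=0$ and $\Pi\mathbf M\tau F=0$. So $F$ is annihilated by the difference operator with symbol
$$A(\xi)=I-\Pi+\Pi\mathbf M\tau(\xi).$$
If $A(0)v=0$, then $v=\Pi v$ and $|v|^2=v\cdot\Pi\mathbf Mv=0$. Thus $A(\xi)$ is invertible near $\xi=0$. The function $F$ is bounded, and it follows that its distributional Fourier transform vanishes near $0$.

Each entry of $F$ is a finite sum of terms $a\sigma''(w\cdot x+b)$ with $w\ne0$. Group them according to the line $\mathbb Rw$. This writes the entry as $\sum_\ell f_\ell(v_\ell\cdot x)$, with pairwise non-parallel unit vectors $v_\ell$ and exponentially decaying $f_\ell$. Its Fourier transform is a sum of mutually singular measures on the lines $\mathbb Rv_\ell$. Their densities are nonzero multiples of the real analytic functions $\hat f_\ell$. Each density vanishes near $0$, and hence everywhere.

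Therefore $F=0$ and every $g_j$ is affine. For $\sigma=\tanh$ the $g_j$ are bounded, so they are constant. ∎

#### 3.2.2 Lower bounds on the depth

To obtain lower bounds, we need a version of this argument that is local, stable and valid for all smooth potentials. The next lemma replaces the inverse of $A(\xi)$. Its constants do not depend on the matrix $G$.

**Lemma 9.** Let $N\geq 2$ and $\|s_j\|_\infty\le\beta$. Let $G\in\mathbb R^{n\times n}$ be symmetric positive definite, and put $X=(G+\mathbf M)^{-1}\mathbf M(\tau-I)$. There are a scalar measure $\mu$ and a matrix-valued measure $\Xi$, both supported in $\{\|x\|_\infty\le C_dN\beta\log N\}$, such that for all $\xi\in\mathbb R^d$
$$\hat\Xi(\xi)(I+X(\xi))=\hat\mu(\xi)I,\qquad\|\hat\Xi(\xi)\|\le e^d,\qquad|\hat\mu(\xi)-1|\le C_dN\beta|\xi| .$$

*Proof.* Let $Z$ be the orthogonal matrix with $Z_{i,i+1}=1$ and $Z_{N,1}=-1$. Then $Z^N=-I$ and $M=\sum_{k=0}^{N-1}Z^k=2(I-Z)^{-1}$. The singular values of $M$ are therefore $1/\sin\frac{(2l-1)\pi}{2N}$, $l=1,\dots,N$. This gives $\varsigma_k(M)\le2N/k$ and $\varsigma_k(\mathbf M)\le2n/k$. The symmetric part of $G+\mathbf M$ is at least $I$, so $\|(G+\mathbf M)^{-1}\|\le1$.

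Fix $\xi$ and put $\theta=\|\tau(\xi)-I\|$. A bar denotes entrywise conjugation. Since $\|\tau+\bar\tau-2I\|=\theta^2$, we have
$$\varsigma_k(X)\le\frac{2n\theta}k,\qquad\varsigma_k(X+\bar X)\le\frac{2n\theta^2}k .$$
Define $Y$ by $I+Y=(I+\bar X)(I+X)$. The inequalities for singular values of sums and products yield
$$\varsigma_{3k-2}(Y)\le\varsigma_k(X+\bar X)+\varsigma_k(X)^2\le(3n\theta/k)^2 .$$
From $\prod_{k\ge1}(1+t^2/k^2)=\sinh(\pi t)/(\pi t)\le e^{\pi t}$ we get
$$\prod_k(1+\varsigma_k(Y))\le e^{9\pi n\theta}\le e^{29n\theta}.$$
This product bounds both $\|\operatorname{adj}(I+Y)\|$ and $1+|\det(I+Y)-1|$. As $\|I+\bar X\|\le e^{2n\theta}$, we conclude that
$$\|\operatorname{adj}(I+Y)(I+\bar X)\|\le e^{31n\theta},\qquad|\det(I+Y)-1|\le e^{29n\theta}-1.\tag{5}$$
Here $\theta\le2\Omega(\xi)$, where $\Omega(\xi)=\sum_{a=1}^d\min(\beta|\xi_a|,1)$.

To offset this growth, put $J=62n$. Let $\nu$ be the convolution of the uniform probability measures on the cubes $[-eJ\beta/k,\ eJ\beta/k]^d$, $k=1,\dots,J$. Its support has radius at most $eJ\beta(1+\log J)$, and
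$$\hat\nu(\xi)=\prod_{a=1}^d\prod_{k=1}^J\operatorname{sinc}(eJ\beta\xi_a/k),\qquad \operatorname{sinc}t=\frac{\sin t}t .$$
Every factor has modulus at most $1$. Those with $k\le J\min(\beta|\xi_a|,1)$ have modulus at most $1/e$. Together with $|1-\operatorname{sinc}t|\le t^2/6$, this shows
$$|\hat\nu(\xi)|\le e^{d-J\Omega(\xi)},\qquad|\hat\nu(\xi)-1|\le C(J\beta|\xi|)^2.\tag{6}$$

Now set
$$\hat\Xi=\hat\nu\operatorname{adj}(I+Y)(I+\bar X),\qquad\hat\mu=\hat\nu\det(I+Y).$$
The identity in the lemma holds by construction. The factors multiplying $\hat\nu$ are trigonometric polynomials whose frequencies have maximum norm at most $2n\beta$. This proves the claim about the supports. By (5) and (6), $\|\hat\Xi\|\le e^d$ and $|\hat\mu|\le e^d$. The bound on $|\hat\mu-1|$ follows from (5) and (6) if $N\beta|\xi|\le1$, and from $|\hat\mu|\le e^d$ otherwise. ∎

**Theorem 10** (Lower bounds at any width). There is $c_d>0$, depending only on $d$, with the following property. Let $x_0\in(-L,L)^d$ and $\varrho=L-\|x_0\|_\infty$. Then there is $c=c(H,L,x_0)>0$ such that every T-HénonNet $\psi$ of depth $m$ and bias at most $\beta$, with
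$$m\beta\le c\qquad\text{and}\qquad m\beta\log(2m)\le c_d\varrho,$$
satisfies
$$\|\psi-\Phi\|_{C^2([0,T]\times W)}\ge\begin{cases}c,&\text{if }\nabla\Gamma(x_0)\ne0,\\ c/m,&\text{if }\nabla^2K(x_0)\ne0.\end{cases}$$

*Proof.* Let $Q_i=x_0+[-i\varrho/4,\,i\varrho/4]^d$ for $i=1,\dots,4$. Choose a smooth mollifier $\varphi$ supported in $[-\varrho/4,\varrho/4]^d$. We take it so concentrated that $\varphi*\nabla\Gamma$ and $\varphi*\nabla^2K$ are nonzero at $x_0$ whenever $\nabla\Gamma$ and $\nabla^2K$, respectively, are. Below, $C$ depends only on $H,L,x_0$ and this choice.

Suppose the error is at most $\epsilon\in(0,1]$ and $m\beta\le1$. By Lemma 3, $\nabla K_\psi-\nabla K$ and $\nabla U_\psi-\nabla U$ are bounded by $C\epsilon$ in $C^1([-L,L]^d)$. Comparing the second $h$-derivatives then gives $|\nabla\omega|\le C\epsilon$ on $W$. Hence $|\omega-\omega(0)|\le C\epsilon$ on $W$.

*Step 1: an approximate difference equation.* Put $F=(\varphi*\nabla^2g_j)_j$. For $x,y\in Q_3$, equation (4) gives
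$$F(x)\cdot\mathbf M(\tau F)(y)=\sum_{a=1}^d\iint_{Q_4\times Q_4}\partial_a\varphi(x-p)\,\partial_a\varphi(y-u)\,\big(\omega(p,u)-\omega(0)\big)\,dp\,du .$$
The right side is an integral of rank-one kernels. So the operator on $L^2(Q_3)$ with this kernel has trace norm at most $C\epsilon$. In terms of the Gram matrices
$$A=\int_{Q_3}FF^T,\qquad B=\int_{Q_3}(\mathbf M\tau F)(\mathbf M\tau F)^T,$$
this trace norm equals $\operatorname{tr}(A^{1/2}BA^{1/2})^{1/2}$.

For $t>0$, let $A_t=A+tI$, $B_t=B+tI$, and
$$S_t=(A_t^{1/2}B_tA_t^{1/2})^{1/2},\qquad G=A_t^{-1/2}S_tA_t^{-1/2}.$$
Then $\operatorname{tr}(GA_t)=\operatorname{tr}(G^{-1}B_t)=\operatorname{tr}S_t$. Fix $t$ so small that $\operatorname{tr}S_t\le C\epsilon$, enlarging $C$ by one. The function $R=G^{1/2}F+G^{-1/2}\mathbf M\tau F$ then satisfies
$$\|R\|_{L^2(Q_3)}^2\le2\operatorname{tr}(GA)+2\operatorname{tr}(G^{-1}B)\le C\epsilon .$$

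With $X$ as in Lemma 9, we have $(I+X)F=(G+\mathbf M)^{-1}G^{1/2}R$. If $(G+\mathbf M)v=G^{1/2}w$, then
$$|G^{1/2}v|^2+|v|^2=G^{1/2}v\cdot w\le|G^{1/2}v|^2+|w|^2/4 .$$
Thus $\|(G+\mathbf M)^{-1}G^{1/2}\|\le1/2$, and $\|(I+X)F\|_{L^2(Q_3)}\le C\sqrt\epsilon$.

*Step 2: inversion.* Choose $c_d$ so small that $\beta\le\varrho/4$ and that the measures in Lemma 9 are supported in $[-\varrho/4,\varrho/4]^d$. On $Q_2$, the function $\mu*F=\Xi*((I+X)F)$ depends only on the restriction of $(I+X)F$ to $Q_3$. Extend this restriction by zero and apply Plancherel's theorem. With $\tilde\varphi=\mu*\varphi$, we obtain
$$\sum_{j=1}^N\|\tilde\varphi*\nabla^2g_j\|_{L^2(Q_2)}^2\le C\epsilon.\tag{7}$$
The last estimate of Lemma 9 gives $\|\tilde\varphi-\varphi\|_{L^2}\le Cm\beta$. Both functions are supported in $[-\varrho/2,\varrho/2]^d$, so also
$$\|\tilde\varphi-\varphi\|_{L^1}\le Cm\beta.\tag{8}$$

*Step 3: comparison with the Hamiltonian.* We have
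$$\nabla^2K_\psi=\sum_j\nabla^2g_j,\qquad\nabla(U_\psi-K_\psi)=\sum_j\int_0^1\nabla^2g_j(\cdot+ts_j)\,s_j\,dt .$$
By (7) and the Cauchy–Schwarz inequality, the convolutions of these functions with $\tilde\varphi$ have $L^2(Q_1)$ norms at most $C\sqrt{m\epsilon}$ and $C\beta\sqrt{m\epsilon}$, respectively. Replace $K_\psi,U_\psi$ by $K,U$, and then use (8) to replace $\tilde\varphi$ by $\varphi$. This gives
$$\|\varphi*\nabla^2K\|_{L^2(Q_1)}\le C\big(\sqrt{m\epsilon}+m\beta\big),\qquad\|\varphi*\nabla\Gamma\|_{L^2(Q_1)}\le C(\epsilon+m\beta).$$
In each case of the theorem, the relevant left side is a fixed positive number. For small $c$, the term $Cm\beta$ is at most half of it. The two bounds follow after decreasing $c$. ∎

**Corollary 11** (Sharp rates).

(a) Suppose $\nabla\Gamma(x_0)\ne0$ for some $x_0\in(-L,L)^d$. For every sufficiently small $\epsilon>0$,
$$c_d(L-\|x_0\|_\infty)\le\liminf_{\beta\to0}\beta\log\tfrac1\beta\;m_2(\epsilon,\beta)\le\limsup_{\beta\to0}\beta\log\tfrac1\beta\;m_2(\epsilon,\beta)\le\pi L .$$
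The lower bound also holds for $m_r$, $r\ge3$.

(b) Suppose $H=V(-p)+V(q)$, where $V$ is not affine on $[-L,L]^d$, and let $r\ge2$. There are $c,C>0$ such that, whenever $0\le\beta\le c/(m\log2m)$, the infimum of $\|\psi-\Phi\|_{C^r([0,T]\times W)}$ over networks of depth $m$ and bias at most $\beta$ lies between $c/m$ and $C/m$.

*Proof.* (a) Suppose $m\le c_d\varrho/(\beta\log(1/\beta))$ and $\beta$ is small. Then $2m\le1/\beta$ and $m\beta\le c$. Theorem 10 applies and excludes errors below $c$. The upper bound is Theorem 7.

(b) The lower bound is Theorem 10. For the upper bound, cut off $K=U$ as before. By Lemma 2, the symplectic Euler approximation with $2m$ steps lies in $\mathcal C(m,0)$. ∎

Some restriction on the bias is necessary in Theorem 10. For compactly supported $g$, we have $\mathcal E_{g,s}\to\mathcal D_g$ and $\mathcal E_{g(\cdot-s),s}\to\mathcal K_g$ as $|s|\to\infty$. With unrestricted bias, every drift–kick splitting method is therefore a limit of T-HénonNets. Theorem 8 says that, for nonlinear networks with the usual analytic activations, order two is reached only in such a limit.

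## 4 Examples

### 4.1 Pendulum

For the pendulum $H=\frac12p^2-\cos q$, the first test problem of [1], we have $\Gamma'(x)=\sin x-x$. This is nonzero at $x_0=L/2$. For each small fixed $\epsilon$, Corollary 11 gives
$$m_2(\epsilon,\beta)\asymp\frac{L}{\beta\log(1/\beta)}\qquad(\beta\to0),$$
with absolute implied constants. So the bias used in [1] can be reduced to the order $L/(m\log m)$ at depth $m$, and no further.

### 4.2 Harmonic oscillator

Let $H=\frac12(p^2+q^2)$, and consider naive networks with arbitrary smooth potentials. With zero shifts, (1) gives the sum of squares directly:
$$\omega(L,L)-\omega(L,-L)-\omega(-L,L)+\omega(-L,-L)=\sum_{j=1}^{2m}\big(g_j'(L)-g_j'(-L)\big)^2 .$$
If the network has the correct vector field on $W$, the right side is at least $(2L)^2/(2m)$. The left side is at most $4L\sup_W|\partial_u\omega|$. Hence
$$\sup_W|\partial_u\omega|\ge\frac L{2m}.$$
Equality holds for $2m$ equal symplectic Euler steps, where $\omega=pu/(2m)$. No choice of potentials with the correct vector field has a smaller defect than the untrained Euler method.

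## 5 Conclusions and outlook

Weight sharing couples each drift of a T-HénonNet to the following kick, and the additional bias offsets their arguments. This coupling excludes order two for the usual analytic activations. With small bias it also forces a large depth, whose order we determined in $C^2$ and, up to one logarithm, in every $C^r$ with $r\ge3$.

The lower bounds concern norms that control second derivatives at $h=0$. Theorem 7 shows that the growth of the depth disappears in $C^1$. The matching networks use very large weights, so they establish the limits of the architecture and are not a training method.

Two questions remain open. One is whether $\beta\log(1/\beta)\,m_2(\epsilon,\beta)$ converges to $\pi L$ for the pendulum and small $\epsilon$. The other is whether the logarithmic saving persists for $r\ge3$.
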